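# Recovering an Unprotected Output under Measurement Noise: Time–Precision Limits of Secure DeePC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure DeePC repairs poisoned offline output data from a short, noise-free online trajectory. We determine how short this trajectory can be under noise. We consider a stable plant of order $n$ with $m$ bounded inputs, initially at rest, whose dynamics are known exactly from the protected data. One unprotected output has peak gain at most one, settles within $H$ steps, and is measured online with Gaussian noise of standard deviation $\sigma$, which is below a fixed inverse power of $mH$. For online lengths $T$ between a constant multiple of $n$ and $mH/2$, the critical noise level is $(1+H/T)^{-\Theta(n)}$. Above it, every adaptive randomized scheme has constant worst-case prediction error. Below it, an i.i.d. dither on a preplanned input achieves error $\sigma^{1/10}$. If $\ln(1/\sigma)=o(\min\{n/m,H\})$, vanishing worst-case error requires $(1-o(1))mH$ steps, which is the length of an impulse test that uses no offline data. The lower bound also applies to controllers that only try to reproduce the MPC inputs.

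## I. Introduction

Data-enabled predictive control (DeePC) [1] replaces the model in model predictive control (MPC) by stored trajectories, using the fundamental lemma [2]. It is therefore exposed to attacks on the storage. Shinohara, Sandberg, and Johansson [3] studied the case in which only the inputs and some of the outputs are stored safely. Their algorithm, Secure DeePC, dithers the input until it is persistently exciting and then rebuilds the unprotected outputs from online measurements. Without noise, this is exact after at most $(2m+3)T_{\mathsf p}$ online samples, where $T_{\mathsf p}\ge n$ is the past horizon. The noisy case is left open in [3].

This waiting time looks wasteful. The protected data already determine the dynamics and the state, so only $n$ coefficients per output are missing, and one expects about $n$ samples to be enough. Without noise, $O(n)$ samples do suffice. We show that, in the worst case, this saving requires exponentially accurate measurements.

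The shortest identification experiments are known for exact data [4], [5], and quantitative notions of excitation have been developed for noisy data [6]. The closest work on duration is by Peregudin and Dinh [7]. For slow plants $A=I+hG$ with a fixed controllable pair $(G,B)$ of controllability depth at least two, they show that an experiment for robust stabilization needs $\Theta(1/h)$ steps to attain a fixed fraction of the best noise tolerance. Their constants depend on the plant, whereas we ask for the joint dependence on order, inputs, duration, and precision.

The hardness results in [8], [9] concern unknown dynamics and rely on weak excitation or ill-conditioned controllability, observability, or Hankel matrices. Our hard plants have known dynamics, a measured state, and controllability Gramian $I$. Classical results on the time needed for worst-case identification [10]–[12] treat scalar systems. To our knowledge, none of these works gives the trade-off proved here.

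Under the assumptions of Section II, our contributions are as follows.

1. For $T\ge n$ and $(1+H/T)^{-\kappa_\eta n}\le\sigma\le1/(3mH)$, every scheme of length $T$ has worst-case error at least $1-T/(mH)-\eta$. Here $\eta>0$ is arbitrary and $\kappa_\eta>0$ depends only on $\eta$. The zero estimate has error at most one.
2. We transfer this bound to the distance between the inputs of an arbitrary controller and those of MPC, for a suitable tracking objective.
3. We match the exponent $n\ln(1+H/T)$ up to a constant factor, when $T\le mH$ is at least a constant multiple of $n$ and $\sigma$ is below a fixed inverse power of $mH$. The algorithm uses a preplanned input, an i.i.d. dither, and constrained least squares.

The lower bound builds on time–bandwidth dimension counting [13], which was applied to channel measurement in [14], [15], and on Laguerre models [16]. The upper bound combines a leverage-score argument in the spirit of [17] with an interpolation estimate and an inequality of Turán type [18]. We prove the versions that we need.

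Section II formulates the problem. Section III proves the lower bounds, and Section IV gives the matching algorithm. Section V works out two examples, and Section VI concludes.

*Notation:* For a scalar or vector sequence $g$, the norms $\|g\|_1$ and $\|g\|_2$ are taken over all times and components. Its generating function is $G(z)\triangleq\sum_kg(k)z^k$, so $z$ is the unit delay. For a polynomial $P$, $\|P\|_2$ is the Euclidean norm of its coefficients. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Problem Statement

This section specifies the plant, the attack, and the recovery task.

### A. System Description

Consider

$$
x(k+1)=Ax(k)+Bu(k),\qquad y_{\mathcal S}(k)=C_{\mathcal S}x(k),\qquad y_{\mathcal U}(k)=c\,x(k),
$$

with $x(k)\in\mathbb R^n$, $x(0)=0$, and $u(k)\in[-1,1]^m$. We assume that $A$ is Schur stable, $(A,B)$ is controllable, and $(A,C_{\mathcal S})$ is observable. The output $y_{\mathcal S}$ is protected. The scalar output $y_{\mathcal U}$ is unprotected, and its online measurement is

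$$
y^{\mathsf m}(k)=y_{\mathcal U}(k)+\sigma v(k),
$$

where the $v(k)$ are independent standard Gaussian variables. We call $b\triangleq\ln(1/\sigma)$ the *precision*.

The impulse response of the unprotected output is $g_c(k)\triangleq cA^{k-1}B\in\mathbb R^{1\times m}$, $k\ge1$. Given a positive integer $H$, let $\operatorname{tail}(g)\triangleq\sum_{k>H}\|g(k)\|_1$. The unknown row $c$ belongs to

$$
\mathcal K\triangleq\{c:\ \|g_c\|_1\le1,\ \operatorname{tail}(g_c)\le\sigma\}.
$$

Thus the output has peak gain at most one and settles to the noise level within $H$ steps. The set $\mathcal K$ is convex, and it is compact by controllability.

### B. Protected Data and Poisoning Attack

As in [3], the offline inputs and protected outputs are exact. We assume that they are rich enough to determine $(A,B,C_{\mathcal S})$ up to similarity, so the operator is given these matrices, together with $H$ and $\sigma$. The attacker may replace the stored record of $y_{\mathcal U}$ by any sequence, but cannot alter online measurements. In all our lower bounds, the attacker simply stores zeros.

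### C. Recovery Schemes

A *scheme of length $T$* chooses $u(0),\dots,u(T-1)$ causally from the stored data, the online measurements, and a private random seed. After observing $y^{\mathsf m}(1),\dots,y^{\mathsf m}(T)$, it returns an impulse response $\widehat g$.

Its *worst-case error* on $(A,B,C_{\mathcal S})$ is the supremum of $\mathbb E\|\widehat g-g_c\|_1$ over $c\in\mathcal K$ and over attacks. The norm $\|\widehat g-g_c\|_1$ is the largest error in predicting $y_{\mathcal U}$ over all admissible inputs. It is therefore the margin needed to certify a hard constraint on $y_{\mathcal U}$ uniformly over those inputs.

Let $\mathcal E(T)$ be the supremum over $(A,B,C_{\mathcal S})$ of the infimum over schemes of the worst-case error. The zero estimate gives $\mathcal E(T)\le1$. Finally, define the *critical precision*

$$
b^\star(T)\triangleq n\ln(1+H/T).
$$

## III. Fundamental Limitations of Recovery under Noise

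We identify two obstructions, one for $T$ at least of order $H$ and one for $T$ much smaller than $H$. Both occur for the same type of plant.

### A. Laguerre Plants

For $\lambda\in[0,1)$, define

$$
\beta(z)\triangleq\frac{z-\lambda}{1-\lambda z},\qquad
L_j(z)\triangleq\frac{z\sqrt{1-\lambda^2}}{1-\lambda z}\,\beta(z)^j,\qquad
D\triangleq\frac{1+\lambda}{1-\lambda}.
$$

A *Laguerre network* [16] is the single-input system

$$
\begin{aligned}
x_1(k+1)&=\lambda x_1(k)+\sqrt{1-\lambda^2}\,u(k),\\
x_{j+1}(k+1)&=\lambda x_{j+1}(k)+x_j(k)-\lambda x_j(k+1).
\end{aligned}
$$

Its state matrix is triangular with diagonal entries $\lambda$, and its $j$th state has transfer function $L_{j-1}$. Direct computation gives $\frac{\beta-1}{\beta+1}=D\frac{z-1}{z+1}$. Writing $\beta(e^{\mathrm i\omega})=e^{\mathrm i\varphi}$, we obtain

$$
\tan(\varphi/2)=D\tan(\omega/2),\qquad \frac{d\varphi}{d\omega}=|L_0(e^{\mathrm i\omega})|^2. \tag{1}
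$$

By this change of variables, the $L_j$ are orthonormal on the unit circle.

A *Laguerre plant* consists of $\mu\le m$ such networks of total order $n$, driven by the first $\mu$ inputs, with $C_{\mathcal S}=I$. Any remaining columns of $B$ are zero. By orthonormality, its controllability Gramian is $I$.

### B. The Time–Bandwidth Obstruction

The idea is to place the responses to all $\mu$ inputs in the same narrow band $[-W,W]$. Together they have about $\mu WH/\pi$ degrees of freedom. An output record of length $T$ in that band has only about $WT/\pi$ above the noise. The following lemma makes both counts precise.

**Lemma 1.** Let $N,r$ be positive integers, let $\Delta>0$, and put $\bar M\triangleq N+9r/\Delta$. Let $\mathcal I$ be an arc of the unit circle of length $|\mathcal I|$ that is invariant under conjugation. The real polynomials of degree less than $N$ contain a subspace $\mathcal N$ of codimension at most $\bar M(|\mathcal I|+2\Delta)/(2\pi)+1$ such that

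$$
|P(w)|\le e^{-r}\sqrt{\bar M}\,\|P\|_2\qquad\text{for all }P\in\mathcal N,\ w\in\mathcal I.
$$

*Proof.* Let $\ell\triangleq\lceil e\pi/\Delta\rceil$ and $M\triangleq N+r(\ell-1)\le\bar M$. Let $\mathcal N$ consist of the polynomials that vanish at all $M$th roots of unity within angular distance $\Delta$ of $\mathcal I$. This set of roots is invariant under conjugation, so its size bounds the real codimension. This gives the stated bound.

Define $V(z)\triangleq(\ell^{-1}\sum_{t=0}^{\ell-1}z^t)^r$. Then $V(1)=1$, and $|V(e^{\mathrm i\varphi})|\le(\pi/(\ell\Delta))^r\le e^{-r}$ for $\Delta\le|\varphi|\le\pi$. For $w\in\mathcal I$ and $P\in\mathcal N$, the polynomial $S(z)\triangleq P(z)V(z/w)$ has degree less than $M$. Cauchy–Schwarz and the discrete Parseval identity give

$$
|P(w)|^2=|S(w)|^2\le M\|S\|_2^2=\sum_{\zeta^M=1}|S(\zeta)|^2\le e^{-2r}\sum_{\zeta^M=1}|P(\zeta)|^2=e^{-2r}M\|P\|_2^2.\qquad\blacksquare
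$$

We next show that a network whose order is proportional to $b$ realizes almost the full time–bandwidth product, however large $H$ is.

**Lemma 2.** Let $0<\varepsilon\le1/200$ and $b\ge\ln(3mH)$. Put $r\triangleq\lceil8b\rceil$ and $s\triangleq\lceil r/\varepsilon^4\rceil$, and suppose that $H\ge2s$. There exist $\lambda\in[0,1)$, $W\in(0,\pi)$, and a $d$-dimensional space $\mathcal V$ of real sequences, with generating functions in $\operatorname{span}\{L_0,\dots,L_{s-1}\}$, such that

$$
d\ge\frac r{4\varepsilon^3},\qquad \frac{WH}{\pi}=(1+O(\varepsilon))\,d, \tag{2}
$$

and every $g\in\mathcal V$ satisfies

$$
\Big(\frac1{2\pi}\int_{W<|\omega|\le\pi}|G(e^{\mathrm i\omega})|^2d\omega\Big)^{1/2}\le\sigma^6\|g\|_2,\qquad \operatorname{tail}(g)\le\sigma^6\|g\|_2. \tag{3}
$$

*Proof.* Choose $\lambda$ so that $D=H/((1+\varepsilon)s)\ge1$, and set $W\triangleq2\tan(\varepsilon/2)/D$. Apply Lemma 1 with $N=s$, $\Delta=\varepsilon^2$, and $\mathcal I=\{e^{\mathrm i\varphi}:\varepsilon\le|\varphi|\le\pi\}$. The resulting space has dimension at least

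$$
\frac{s(\varepsilon-\varepsilon^2)}\pi-\frac{9r}{\varepsilon^2}-1\ge(1-33\varepsilon)\frac{s\varepsilon}\pi .
$$

Take a subspace of dimension $d\triangleq\lceil(1-33\varepsilon)s\varepsilon/\pi\rceil$, and let $\mathcal V$ be its image under the isometry $P\mapsto G=L_0\,P(\beta)$. Then (2) holds.

By (1), $|\omega|>W$ implies $|\varphi|>\varepsilon$. After the change of variables, the first quantity in (3) is therefore at most $\max_{\mathcal I}|P|\le e^{-r}\sqrt{2s}\,\|g\|_2$. Since $e^{-r}\le\sigma^8$ and $2s\le H\le1/\sigma$, the first inequality follows.

For the tail, define $R\in(1,1/\lambda)$ by $(R-1)/(R+1)=\varepsilon/D$. Then $\beta(R)=\Lambda\triangleq(1+\varepsilon)/(1-\varepsilon)$. On $|z|=R$,

$$
|\beta(z)|^2=1+\frac{(1-\lambda^2)(R^2-1)}{|1-\lambda z|^2}\le\Lambda^2,
$$

and consequently

$$
|L_0(z)|^2\le\frac{R^2(\Lambda^2-1)}{R^2-1}=\frac{D(1+\varepsilon/D)^2}{(1-\varepsilon)^2}\le D\Lambda^2 .
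$$

Hence $|G(z)|\le\sqrt{sD}\,\Lambda^s\|g\|_2\le\sqrt H\Lambda^s\|g\|_2$ on this circle. We also have $\ln\Lambda\le2\varepsilon(1+\varepsilon^2)$, $\ln R\ge2\varepsilon/D$, and $1/(R-1)\le D/(2\varepsilon)\le H$. Cauchy's estimate yields

$$
\operatorname{tail}(g)\le\frac{\sqrt H\Lambda^sR^{-H}}{R-1}\|g\|_2\le H^{3/2}e^{-2s\varepsilon^2(1-\varepsilon)}\|g\|_2\le H^{3/2}e^{-r}\|g\|_2\le\sigma^6\|g\|_2.\qquad\blacksquare
$$

**Proposition 1.** For every $\eta\in(0,1)$ there is a constant $K_\eta$ with the following property. Suppose that $\mu\in\{1,\dots,m\}$ and

$$
b\ge\ln(3mH),\qquad H\ge K_\eta b,\qquad n\ge K_\eta\,\mu b.
$$

Then there is a Laguerre plant on which, for every $T\ge1$, every scheme of length $T$ has worst-case error at least $1-T/(\mu H)-\eta$.

*Proof.* We may assume $T\le\mu H$. Let $\varepsilon$ be small, as specified at the end, and put $K_\eta\triangleq20/\varepsilon^4$. With $s$ as in Lemma 2, we have $H\ge2s$, $n\ge\mu s$, and $\sigma\le1/H\le\varepsilon^4$.

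Use $\mu$ networks with the pole of Lemma 2, each of order at least $s$. Every $g=(g_1,\dots,g_\mu,0,\dots,0)$ with all $g_i\in\mathcal V$ is then of the form $g_c$. Let $\theta\in\mathbb R^{\mu d}$ be orthonormal coordinates for these responses, so that $\|g\|_2=\|\theta\|_2$.

*Step 1: every input reveals few directions.* Fix an admissible input on $\{0,\dots,T-1\}$ and extend it by zero. Write $(y_{\mathcal U}(1),\dots,y_{\mathcal U}(T))^\top=X\theta$. On the unit circle, $Y_{\mathcal U}=\sum_iG_iU_i$ satisfies

$$
|Y_{\mathcal U}|\le\sqrt\mu\,T\Big(\sum_i|G_i|^2\Big)^{1/2}\le\sigma^{-3/2}\Big(\sum_i|G_i|^2\Big)^{1/2}. \tag{4}
$$

Apply Lemma 1 with $N=T$, the same $r$, $\Delta=\varepsilon W$, and $\mathcal I=\{e^{\mathrm i\omega}:|\omega|\le W\}$. By (2), $\bar M=T+O(\varepsilon^2H)\le2mH\le1/\sigma$. The codimension $q$ of $\mathcal N$ satisfies

$$
q\le\frac{\bar M(1+\varepsilon)W}\pi+1\le\mu d\Big(\frac T{\mu H}+O(\varepsilon)\Big). \tag{5}
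$$

If $a\in\mathbb R^T$ is the coefficient vector of $P\in\mathcal N$, then

$$
a^\top X\theta=\frac1{2\pi}\int_{-\pi}^\pi\overline{e^{\mathrm i\omega}P(e^{\mathrm i\omega})}\;Y_{\mathcal U}(e^{\mathrm i\omega})\,d\omega .
$$

Use Lemma 1 on $|\omega|\le W$ and (3) on the complement. Together with (4) and Cauchy–Schwarz, this gives

$$
|a^\top X\theta|\le\sigma^{-3/2}(\sigma^{15/2}+\sigma^6)\|a\|_2\|\theta\|_2\le\sigma^2\|a\|_2\|\theta\|_2 .
$$

Thus $X$ is within $\sigma^2$, in operator norm, of a matrix of rank at most $q$. For every admissible input, at least $\mu d-q$ eigenvalues of $X^\top X$ are therefore at most $\sigma^4$.

*Step 2: a Bayesian bound.* Fourier inversion and (3) give $|g_i(k)|\le\nu\|\theta\|_2$ for all $i,k$, where $\nu\triangleq\sqrt{W/\pi}+\sigma^6$. By (2), $\nu^2=(1+O(\varepsilon))d/H$. Let $\theta$ be Gaussian with mean zero and covariance $\alpha^2I$, where

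$$
\alpha\triangleq\sqrt{\frac\pi2}\,\frac{1-\varepsilon}{\nu\mu H}.
$$

Then $\alpha^2=O(1/(\mu^2dH))$, and $\alpha\le1$ for small $\varepsilon$.

Given the seed, each input is a function of the measurements available when it is chosen. The likelihood is therefore proportional to $\exp(-\|y^{\mathsf m}-X\theta\|_2^2/(2\sigma^2))$, with $X$ determined by the observations. Hence, even for an adaptive scheme, the posterior is Gaussian with covariance

$$
\Sigma=(\alpha^{-2}I+\sigma^{-2}X^\top X)^{-1}\preceq\alpha^2I .
$$

By Step 1, $\operatorname{tr}\Sigma\ge\alpha^2(\mu d-q)/(1+\sigma^2)$.

Let $\varsigma_{ik}$ be the posterior standard deviation of $g_i(k)$. Then $\varsigma_{ik}\le\alpha\nu$ and $\sum_{i,k}\varsigma_{ik}^2=\operatorname{tr}\Sigma$. Any estimate of a Gaussian variable has mean absolute error at least $\sqrt{2/\pi}$ times its standard deviation. Using (5), every $\widehat g$ satisfies

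$$
\mathbb E\|\widehat g-g\|_1\ge\sqrt{\frac2\pi}\,\frac{\mathbb E\operatorname{tr}\Sigma}{\alpha\nu}\ge\frac{(1-\varepsilon)(\mu d-q)}{(1+\sigma^2)\nu^2\mu H}\ge1-\frac T{\mu H}-O(\varepsilon). \tag{6}
$$

*Step 3: restriction to $\mathcal K$.* Let $Z\triangleq\sum_{k\le H}\|g(k)\|_1$. Then $\mathbb EZ\le\sqrt{2/\pi}\,\alpha\nu\mu H=1-\varepsilon$. Since $Z$ is $\sqrt{\mu H}$-Lipschitz in $\theta$, the Gaussian Poincaré inequality gives $\operatorname{Var}Z\le\alpha^2\mu H=O(\varepsilon^3)$.

By (3), $\operatorname{tail}(g)\le\sigma^6\sqrt\mu\,\|\theta\|_2$, so $\mathbb E[\operatorname{tail}(g)^2]=O(\sigma^{12})$. By Chebyshev's inequality, both $Z\le1-\varepsilon/2$ and $\operatorname{tail}(g)\le\sigma\le\varepsilon/2$ hold with probability $1-O(\varepsilon)$. Thus $\mathbb P(c\notin\mathcal K)=O(\varepsilon)$. The same bounds give $\mathbb E\|g\|_1^2=O(1)$.

Replacing $\widehat g$ by zero whenever $\|\widehat g\|_1>2$ does not increase the error for any $c\in\mathcal K$. After this replacement, the loss is at most $2+\|g\|_1$. By Cauchy–Schwarz, the event $c\notin\mathcal K$ contributes $O(\sqrt\varepsilon)$ to the left-hand side of (6). The worst-case error over $\mathcal K$ is therefore at least $1-T/(\mu H)-O(\sqrt\varepsilon)$. Choose $\varepsilon$ to be a sufficiently small absolute multiple of $\eta^2$. $\blacksquare$

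In effect, a block of $K_\eta b$ states behind an input forces the operator to spend almost a full settling time on that input. Knowing the dynamics of the block does not remove this cost, and neither does exciting the inputs simultaneously.

### C. The Extrapolation Obstruction

When $T$ is much smaller than $H$, a single input suffices to hide the whole response.

**Proposition 2.** Suppose that $T\ge n$, $b\ge\ln(3mH)$, and $4b\le n\ln(H/(2eT))$. Then there is a Laguerre plant on which every scheme of length $T$ has worst-case error at least $1-\sigma$.

*Proof.* The hypotheses give $H\ge2en\,e^{4b/n}\ge2e(n+4b)$, so $a\triangleq2(n+b)/H<1$. Take one network of order $n$ with $\lambda=1-a$. The functions $L_0,\dots,L_{n-1}$ span $\{zP(z)/(1-\lambda z)^n:\deg P<n\}$. Hence some $c$ realizes $G(z)=(az/(1-\lambda z))^n$ from the first input.

The coefficient $g(k)$ is the probability that the $n$th success in independent trials with success probability $a$ occurs at trial $k$. Thus $\|g\|_1=1$. If $S$ is the number of successes in $H$ trials, then

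$$
\operatorname{tail}(g)=\mathbb P(S<n)\le2^n\,\mathbb E2^{-S}=2^n(1-a/2)^H\le e^{n-aH/2}=\sigma .
$$

So $\pm c\in\mathcal K$. A union bound gives

$$
\sum_{k\le T}g(k)\le\binom Tna^n\le\Big(\frac{2eT}H\Big)^n\Big(1+\frac bn\Big)^n\le\sigma^3 .
$$

Therefore $|y_{\mathcal U}(k)|\le\sigma^3$ for $k\le T$ under every admissible input. By the chain rule, the relative entropy between the observation laws under $c$ and $-c$ is at most $2T\sigma^4$. Pinsker's inequality bounds their total variation distance by $\sqrt T\sigma^2\le\sigma$. Since $\|\widehat g-g_c\|_1+\|\widehat g+g_c\|_1\ge2$, the two expected errors sum to at least $2(1-\sigma)$. $\blacksquare$

The two obstructions combine into one bound.

**Theorem 1.** For every $\eta\in(0,1)$ there is $\kappa_\eta>0$ such that the following holds. If

$$
T\ge n,\qquad \ln(3mH)\le b\le\kappa_\eta\,b^\star(T), \tag{7}
$$

then there is a Laguerre plant on which every scheme of length $T$ has worst-case error at least $1-T/(mH)-\eta$. In particular, $\mathcal E(T)\ge1-T/(mH)-\eta$.

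*Proof.* Put $K\triangleq K_{\eta/2}$ and $\kappa_\eta\triangleq\min\{\eta/8,\ 1/((100+2/\eta)K)\}$. From (7), $1\le b\le\kappa_\eta nH/T\le\kappa_\eta H$. Hence

$$
H\ge Kb,\qquad\sigma\le1/H\le\eta/8. \tag{8}
$$

Suppose first that $H\le100T$. Let $\mu\triangleq\min\{m,\lceil2T/(\eta H)\rceil\}$. Then $\mu\le(100+2/\eta)T/H$, so $K\mu b\le n$. Also $T/(\mu H)\le T/(mH)+\eta/2$. The claim follows from Proposition 1 with $\eta/2$ in place of $\eta$.

If $H>100T$, then $\ln(1+H/T)\le2\ln(H/(2eT))$. Since $\kappa_\eta\le1/8$, Proposition 2 applies and gives an error of at least $1-\sigma\ge1-\eta$. $\blacksquare$

### D. Impossibility of Early MPC-Equivalent Operation

A controller need not estimate the impulse response. We now show that this does not let it avoid the bound.

Consider MPC with the true model, prediction horizon $T_{\mathsf f}$, input set $[-1,1]^m$, no output constraints, and the objective of [3] with weights $\varrho I$ and $I$:

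$$
J=\sum_{t=k}^{k+T_{\mathsf f}-1}\Big(\varrho\,\|y^{\mathsf f}(t)-r^y(t)\|_2^2+\|u^{\mathsf f}(t)\|_2^2\Big).
$$

Let $u_{\rm MPC}(k)$ be its first move from the actual state $x(k)$.

**Theorem 2.** Let $\tau\ge0$ be an integer, let $T_{\mathsf f}>H$, and suppose that (7) holds with $T=\tau+H$. There exist a Laguerre plant, a weight $\varrho>0$, and a reference $r^y$, all known in advance, with the following property. For every causal, possibly randomized controller, there are $c\in\mathcal K$ and an attack such that

$$
\mathbb E\sum_{k=\tau}^{\tau+H-1}\|u(k)-u_{\rm MPC}(k)\|_1\ \ge\ 1-\frac{\tau+H}{mH}-2\eta,
$$

whereas $\sum_{k=\tau}^{\tau+H-1}\|u_{\rm MPC}(k)\|_1\le1+\eta$ on every trajectory.

*Proof.* Take the plant of Theorem 1. Let the reference be zero except for $r^y_{\mathcal U}(T)=1/\varrho$. For $\tau\le k<T$, time $T$ lies in the prediction window. Put $u^\circ(t)\triangleq g_c(T-t)^\top$ for $t<T$, and $u^\circ(t)\triangleq0$ otherwise. Completing the square over the window gives

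$$
J=\|u^{\mathsf f}-u^\circ\|_2^2+\varrho\,\|y^{\mathsf f}\|_2^2+\text{a term independent of }u^{\mathsf f}.
$$

The plan $u^\circ$ is feasible because $\|g_c\|_1\le1$. Since $\mathcal K$ is compact and the inputs are bounded, $\|y^{\mathsf f}\|_2$ has a bound $Y$ that does not depend on $c$, $\varrho$, or the controller. The optimal plan is therefore within Euclidean distance $Y\sqrt\varrho$ of $u^\circ$. For sufficiently small $\varrho$,

$$
\sum_{k=\tau}^{T-1}\|u_{\rm MPC}(k)-g_c(T-k)^\top\|_1\le\eta/2 .
$$

This proves the last assertion.

Any controller defines a scheme of length $T$ by $\widehat g(j)\triangleq u(T-j)^\top$ for $1\le j\le H$, and $\widehat g(j)\triangleq0$ otherwise. This scheme satisfies

$$
\|\widehat g-g_c\|_1\le\sum_{k=\tau}^{T-1}\|u(k)-u_{\rm MPC}(k)\|_1+\frac\eta2+\sigma .
$$

Theorem 1 and (8) complete the proof. $\blacksquare$

For this reference, the MPC inputs trace the impulse response backward in time. A controller that matches MPC from time $\tau$ onward must therefore have learned that response by time $\tau+H$. The controller is allowed to keep adapting after $\tau$.

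## IV. Secure DeePC with Noisy Measurements

We now give the matching upper bounds. The baseline is to test one input at a time.

**Proposition 3.** A scheme of length $mH$ that uses no offline data has worst-case error at most $(mH+2)\sigma$.

*Proof.* Apply a unit pulse to input $i$ at time $(i-1)H$. Set $\widehat g_i(k)\triangleq y^{\mathsf m}((i-1)H+k)$ for $k\le H$, and $\widehat g_i(k)\triangleq0$ for $k>H$. Truncation costs at most $\sigma$. Each tail coefficient of an earlier pulse enters at most one measurement, which costs another $\sigma$. The noise contributes at most $mH\sigma$ in expectation. $\blacksquare$

For shorter experiments, we keep the two phases of [3] and change the reconstruction step.

---

**Algorithm 1:** Secure DeePC with noisy measurements

**Input:** protected data, $H$, $\sigma$, length $T$, and a preplanned input $\bar u$ with $\|\bar u(k)\|_\infty\le1-\sigma^{1/8}$.

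1. Draw $w(0),\dots,w(T-1)$ with independent centered Gaussian entries of standard deviation $\sigma^{1/4}$.
2. Apply $u(k)=\bar u(k)+\operatorname{clip}(w(k))$, where each entry is clipped to $[-\sigma^{1/8},\sigma^{1/8}]$.
3. Let $\widehat c$ be the minimum-norm minimizer of $\sum_{k=1}^T(y^{\mathsf m}(k)-c'x(k))^2$ over $c'\in\mathcal K$. Return $\widehat g=g_{\widehat c}$.
4. Rebuild the unprotected record by applying $\widehat c$ to the offline states, and switch to full-output DeePC.

---

The input $\bar u$ may be the sequence that the output-truncated DeePC of [3] would generate without dither, which can be computed from the protected data. Our analysis does not cover a nominal input that reacts to the dither.

### A. Excitation at All but $O(n)$ Frequencies

At a given frequency, the output reveals only one combination of the $m$ transfer functions. Since all frequencies share the same $n$ unknowns, the remaining combinations can be inferred from other frequencies, with few exceptions.

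**Lemma 3.** Let $M_1,\dots,M_J\in\mathbb C^{n\times m}$ be fixed. Let $U_1,\dots,U_J$ be independent circular complex Gaussian vectors with arbitrary means and covariance $\varsigma^2I$, and let $\delta>0$. With probability at least $1-J\delta^2$, all but at most $2n$ indices $j$ satisfy

$$
\delta\varsigma\,\|aM_j\|_2\le\Big(\sum_{l=1}^J|aM_lU_l|^2\Big)^{1/2}\qquad\text{for every }a\in\mathbb C^{1\times n}.
$$

*Proof.* Let $N_j(a)\triangleq(\sum_{l\ne j}|aM_lU_l|^2)^{1/2}$. Call $j$ *bad* if $\delta\varsigma\|aM_j\|_2>N_j(a)$ for some $a$. It suffices to count bad indices.

For bad $j$, let $a_j$ be the first witness in a fixed countable dense set. Both badness and $a_j$ depend only on $(U_l)_{l\ne j}$. Given these vectors, $a_jM_jU_j$ has density at most $1/(\pi\varsigma^2\|a_jM_j\|_2^2)$. Its modulus is therefore at most $N_j(a_j)$ with probability at most $\delta^2$.

Hence, with probability at least $1-J\delta^2$, for every bad $j$ the vector $(a_jM_lU_l)_l$ has more than half of its squared norm in coordinate $j$. All these vectors lie in the image of $a\mapsto(aM_lU_l)_l$. The orthogonal projector $\Pi$ onto this image thus has $\Pi_{jj}>1/2$ for every bad $j$. Since $\operatorname{tr}\Pi\le n$, there are at most $2n$ bad indices. $\blacksquare$

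### B. Reconstruction of the Impulse Response

The exceptional frequencies may be adjacent. The next lemma bounds their effect wherever they lie.

**Lemma 4.** Let $\Phi(z)=\sum_k\phi_kz^k$ be analytic with $|\Phi|\le2$ in the unit disk, let $0<\rho<1$, and let $L$ be a positive integer. Suppose that $|\Phi|\le\rho^L$ at all but at most $q$ roots of $z^L=-\rho^L$. Then, for every $\chi>0$ and $k\ge0$,

$$
|\phi_k|\le\Big(\sqrt L+\frac4{1-\rho}\Big)\rho^{L-q}\,e^{2q/\chi}\,\rho^{-(1+\chi)k}.
$$

*Proof.* Let $\mathcal B$ be the product of $(z-\zeta)/(1-\bar\zeta z)$ over the exceptional roots $\zeta$, and write $\Psi\triangleq\Phi\mathcal B=\sum_k\psi_kz^k$. Then $|\Psi|\le2$ in the disk, so $|\psi_k|\le2$. Moreover, $|\Psi|\le\rho^L$ at all $L$ roots.

The polynomial

$$
P(z)\triangleq\sum_{k=0}^{L-1}z^k\sum_{l\ge0}\psi_{k+lL}(-\rho^L)^l
$$

agrees with $\Psi$ at these roots. The discrete Parseval identity and Cauchy–Schwarz give $|P|\le\sqrt L\rho^L$ on $|z|\le\rho$. On the same disk, $|\Psi-P|\le2\sum_{k\ge L}|\psi_k|\rho^k\le4\rho^L/(1-\rho)$.

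On $|z|=\rho^{1+\chi}$, each factor of $\mathcal B$ has modulus at least

$$
\frac{\rho-\rho^{1+\chi}}{1-\rho^{2+\chi}}\ge\rho\,\frac{\chi}{\chi+2}\ge\rho\,e^{-2/\chi},
$$

where the first inequality uses the concavity of $t\mapsto1-\rho^t$. Apply Cauchy's estimate to $\Phi=\Psi/\mathcal B$ on this circle. $\blacksquare$

When $H$ exceeds a fixed fraction of $T$, we also need an extrapolation inequality of Turán type [18].

**Lemma 5.** Let $h(k)$ be a component of $aA^{k-1}B$, where $a$ is a row vector and $A\in\mathbb R^{n\times n}$ is Schur stable. For integers $n\le H_0\le H$,

$$
\max_{1\le k\le H}|h(k)|\le(4eH/H_0)^n\max_{1\le k\le H_0}|h(k)|.
$$

*Proof.* Put $t\triangleq\lfloor H_0/n\rfloor$. Write $k\le H$ as $k_0+lt$ with $1\le k_0\le t$ and $0\le l\le\bar l\triangleq2nH/H_0$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^t$. By Newton's interpolation formula, the remainder of $z^l$ modulo $\prod_i(z-\lambda_i)$ is

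$$
\sum_{j=0}^{n-1}\gamma_j\prod_{i\le j}(z-\lambda_i).
$$

Here $\gamma_j$ is the sum of all monomials of degree $l-j$ in $\lambda_1,\dots,\lambda_{j+1}$, so $|\gamma_j|\le\binom lj$. The absolute values of the coefficients of the remainder thus sum to at most $\sum_{j<n}2^j\binom lj\le(2e\bar l/n)^n$. By the Cayley–Hamilton theorem, these coefficients express $h(k)$ as a combination of $h(k_0+jt)$, $0\le j<n$. All these indices are at most $H_0$. $\blacksquare$

### C. Recovery Guarantee

Put $K_0\triangleq2^{17}$. We have not optimized this constant.

**Theorem 3.** Suppose that

$$
K_0n\le T\le mH,\qquad b\ge K_0\max\{b^\star(T),\ \ln(mH)\}.
$$

For every plant of Section II, every $c\in\mathcal K$, and every attack, Algorithm 1 satisfies $\mathbb E\|\widehat g-g_c\|_1\le\sigma^{1/10}$.

*Proof.* Let $L$ be the largest even integer not exceeding $T/4$, and put $\rho\triangleq e^{-b/(4L)}$. Then

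$$
L\ge T/8,\qquad\rho^L=\sigma^{1/4},\qquad\rho^T\le\sigma,\qquad\frac1{1-\rho}\le1+\frac{4L}b\le T .
$$

Also $K_0\le T\le mH\le\sigma^{-1/K_0}$. Put $a\triangleq\widehat c-c$ and $h\triangleq g_a$, with generating function $G_a(z)=az(I-zA)^{-1}B$. We have $\|h\|_1\le2$ and $\operatorname{tail}(h)\le2\sigma$.

*Step 1: the residual.* By Markov's inequality, except with probability $mT\sigma^{1/4}+T\sigma^{1/8}$, no entry is clipped and $\sum_{k=1}^Tv(k)^2\le\sigma^{-1/8}$.

Extend the input by zero after time $T-1$, and put $f(k)\triangleq ax(k)$. Since $c$ is feasible in the least-squares problem, on the event above we have $(\sum_{k\le T}f(k)^2)^{1/2}\le2\sigma^{15/16}$. Moreover, $|f(k)|\le2$ for all $k$. Define $U(z)\triangleq\sum_{k<T}(\bar u(k)+w(k))z^k$ using the unclipped dither. On the same event, $G_aU$ is the generating function of $f$, so

$$
|G_a(z)U(z)|\le2\sqrt T\sigma^{15/16}+\frac{2\rho^T}{1-\rho}\le4T\sigma^{15/16}\qquad\text{for }|z|=\rho. \tag{9}
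$$

*Step 2: separating the inputs.* For $k<L$, decompose the Gaussian dither as $w(k)=\sigma^{1/4}\rho^{L-k}\xi(k)+w'(k)$. Here $\xi(k)$ is standard Gaussian and $w'(k)$ is an independent Gaussian vector carrying the remaining variance. Condition on $w'$ and on $w(k)$ for $k\ge L$.

For $1\le j\le L/2$, put $\varphi_j\triangleq(2j-1)\pi/L$ and $z_j\triangleq\rho e^{\mathrm i\varphi_j}$. The random part of $U(z_j)$ is $\sigma^{1/2}\sum_{k<L}\xi(k)e^{\mathrm ik\varphi_j}$. We have $\sum_{k<L}e^{\mathrm ik(\varphi_j+\varphi_l)}=0$ for all $j,l$, and $\sum_{k<L}e^{\mathrm ik(\varphi_j-\varphi_l)}=0$ for $j\ne l$. Hence the $U(z_j)$ are conditionally independent circular Gaussian vectors with covariance $\sigma LI$.

Apply Lemma 3 with $M_j=z_j(I-z_jA)^{-1}B$ and $\delta=\sigma^{1/16}$. Its conclusion holds for all rows simultaneously, so it applies to the random row $a$. Outside a further event of probability $T\sigma^{1/8}$, (9) gives

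$$
\|G_a(z_j)\|_2\le4T\sigma^{3/8}\le\rho^L
$$

for all but at most $2n$ indices $j$. Since $h$ is real, the same bound holds at the conjugate points. It thus holds at all but at most $4n$ roots of $z^L=-\rho^L$.

*Step 3: the first coefficients.* Apply Lemma 4 to each component of $G_a$, with $q=4n$ and $\chi=512n/b$. Then $e^{2q/\chi}=e^{b/64}$ and $\rho^{-q}\le e^{8nb/T}\le e^{b/64}$, so

$$
|h_i(k)|\le5T\sigma^{1/4-1/32}\exp\big(2(b+512n)k/T\big).
$$

Let $H_0\triangleq\min\{H,\lfloor T/128\rfloor\}$. Then $2bH_0/T\le b/64$. Since $\min\{1,t\}\le2\ln(1+t)$ for $t\ge0$, we also have $1024nH_0/T\le2048\,b^\star(T)\le b/64$. Therefore $|h_i(k)|\le5T\sigma^{3/16}$ for $k\le H_0$.

*Step 4: the remaining coefficients.* If $H_0<H$, then $H_0\ge T/256\ge n$. By Bernoulli's inequality, the factor in Lemma 5 is at most

$$
(1024eH/T)^n\le\exp\big(1024e\,b^\star(T)\big)\le\sigma^{-1/16}.
$$

In either case, $|h_i(k)|\le5T\sigma^{1/8}$ for all $k\le H$. Hence $\|h\|_1\le5mHT\sigma^{1/8}+2\sigma$ outside the excluded events. On those events, $\|h\|_1\le2$. Adding the contributions gives

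$$
\mathbb E\|h\|_1\le13(mH)^2\sigma^{1/8}\le\sigma^{1/8-3/K_0}\le\sigma^{1/10}.\qquad\blacksquare
$$

Theorems 1 and 3 locate the critical precision up to a constant factor. Suppose that $K_0n\le T\le mH/2$ and $b\ge K_0\ln(mH)$. Then $\mathcal E(T)\ge1/4$ if $b\le\kappa_{1/4}b^\star(T)$, and $\mathcal E(T)\le\sigma^{1/10}$ if $b\ge K_0b^\star(T)$. In this range, an i.i.d. dither needs the same order of worst-case precision as the best adaptive input designed with knowledge of the dynamics.

The result can also be stated in terms of time.

**Corollary 1.** There is an absolute constant $K$ such that, if $K\ln(3mH)\le b\le\min\{n,H\}/K$, then

$$
\min\{T:\mathcal E(T)\le\delta\}=\Theta\Big(H\min\Big\{m,\frac nb\Big\}\Big)\qquad\text{for every }\delta\in[\sigma^{1/10},1/4].
$$

*Proof.* For the lower bound, apply Proposition 1 with $\eta=1/4$ and $\mu=\min\{m,\lfloor n/(K_{1/4}b)\rfloor\}$, which is at least one for $K\ge K_{1/4}$. It gives $\mathcal E(T)>1/4$ for $T<\mu H/2$.

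For the upper bound, put $T\triangleq\lceil K_0nH/b\rceil$. If $T\ge mH$, use Proposition 3, whose error is at most $\sigma^{1/10}$ for large $K$. Otherwise, $T\ge K_0n$ and $b^\star(T)\le nH/T\le b/K_0$, so Theorem 3 applies. $\blacksquare$

## V. Examples

We evaluate the bounds for two families as $n\to\infty$. Both examples follow from the results above and involve no simulation.

### A. Settling Time Equal to the Past Horizon

Let $H=T_{\mathsf p}=n$ and $m=\lfloor\sqrt n\rfloor$. The switching rule of [3] uses $(2+o(1))n^{3/2}$ samples. The table gives the online length needed for the worst-case error to tend to zero.

| Noise level $\sigma$ | Online length | Source |
|---|---|---|
| $n^{-10}$, or $e^{-n^a}$ with $0<a<1/2$ | $(1+o(1))\,n^{3/2}$ | Propositions 1 and 3 |
| $e^{-n^a}$ with $1/2\le a<1$ | $\Theta(n^{2-a})$ | Corollary 1 |
| at most $e^{-n}$ | $O(n)$ | Theorem 3 |

In the first row, no scheme can shorten the waiting time of [3] by more than a factor $2+o(1)$. That factor is attained by discarding all offline data.

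More generally, suppose that $mH\sigma\to0$ and $b=o(\min\{n/m,H\})$. Proposition 1 with $\mu=m$ and Proposition 3 show that the optimal length for vanishing error is $(1+o(1))mH$. In this regime, protecting even the entire state saves only a vanishing fraction of the worst-case recovery time.

### B. A Slowly Settling Output

Let $m$ be fixed, $T_{\mathsf p}=n$, and $H=n^2$. The rule of [3] switches within $T=(2m+3)n$ samples, and its reconstruction is exact when $\sigma=0$. Here $b^\star(T)=(1+o(1))n\ln n$. By Theorem 1, noise as small as

$$
\sigma=e^{-\kappa_\eta b^\star(T)}=n^{-(\kappa_\eta+o(1))n}
$$

forces a worst-case error of at least $1-\eta-o(1)$ on every scheme that stops by that time. No choice of regularization or input design can prevent this, so the switch must be delayed.

## VI. Conclusion

We bounded how far the finite-time recovery of Secure DeePC can be improved when the unprotected output is measured with noise. For stable plants at rest, and in the parameter ranges of Theorems 1 and 3, recovery in $T$ steps requires precision of order $n\ln(1+H/T)$, and this order suffices. When the precision is small compared with $n/m$ and $H$, exact protected data give no first-order saving in worst-case recovery time over an impulse test.

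The constants in the two exponents are far apart, and we have not determined the sharp one. The upper bound concerns prediction error, and it assumes exact protected data and a preplanned nominal input. Extending it to noisy protected data and to general feedback during the first phase remains open.

## References

[1] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *Proc. European Control Conf.*, 2019.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[3] T. Shinohara, H. Sandberg, and K. H. Johansson, "Data-driven control from poisoned data: Fundamental limitations and Secure DeePC," arXiv:2606.20301, 2026.

[4] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," arXiv:2102.11193, 2021.

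[5] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[6] J. Coulson, H. van Waarde, and F. Dörfler, "Robust fundamental lemma for data-driven control," arXiv:2205.06636, 2022.

[7] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[8] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," in *Proc. IEEE Conf. Decision and Control*, 2021.

[9] S. Sun, J. Li, and Y. Mo, "Finite sample analysis of MIMO systems identification," arXiv:2310.11790, 2023.

[10] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Syst. Control Lett.*, vol. 20, 1993.

[11] G. Zames, L. Lin, and L. Y. Wang, "Fast identification $n$-widths and uncertainty principles for LTI and slowly varying systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

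[12] K. J. Harrison, J. R. Partington, and J. A. Ward, "Complexity of identification of linear systems with rational transfer functions," *Math. Control Signals Syst.*, vol. 11, 1998.

[13] H. J. Landau and H. O. Pollak, "Prolate spheroidal wave functions, Fourier analysis and uncertainty, III," *Bell Syst. Tech. J.*, vol. 41, 1962.

[14] T. Kailath, "Measurements on time-variant communication channels," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[15] G. E. Pfander, "Measurement of time-varying multiple-input multiple-output channels," *Appl. Comput. Harmon. Anal.*, vol. 24, 2008.

[16] B. Wahlberg, "System identification using Laguerre models," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[17] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. Innovations in Theoretical Computer Science*, 2015.

[18] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.
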